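# Near-Optimal Wavelet Representations of Graph Signals with Few Connected Pieces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study graph signals that are constant on each of $C$ connected node sets, with no bound on the number of edges between the sets. For every connected undirected graph with $N$ nodes, we determine up to polylogarithmic factors how sparsely a dictionary of polynomial size can represent them. Let $d_C$ be the VC dimension of the binary signals in this class. We construct one orthonormal Haar basis in which, for every $C$, each such signal has at most $d_C\log^{O(1)}(2N)$ nonzero coefficients. Conversely, every dictionary with $M$ atoms needs at least $d_C/\log_2(M(N+1))$ atoms for some such signal. The basis comes from even partitions into node sets that need not be connected. Its construction is not efficient.

## 1. Introduction

A basic goal of graph signal processing is to represent a class of signals with few atoms. Chen, Varma, Singh and Kovačević [1] give two models of piecewise-constant signals. The descriptive model bounds the number $\|\Delta\mathbf x\|_0$ of edges whose ends carry different values. The generative model $\mathrm{PC}(C)$ asks only that the signal be constant on each of $C$ connected sets.

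Their guarantee, like those of [2, 3], is stated for the first model: a Haar-type basis of depth $T$ uses at most $1+T\|\Delta\mathbf x\|_0$ coefficients. They conjecture that even partitions give the best orthonormal basis for that model. For the generative model this guarantee can be vacuous, since two pieces may share $\Omega(N)$ edges. We determine how far it can be improved.

**Contributions.** For every connected undirected graph, we prove the following.

- *Construction.* There is one ordering of the nodes along which, for all $C$, every signal in $\mathrm{PC}(C)$ changes value at most $d_C\log^{O(1)}(2N)$ times. Halving this ordering recursively gives a Haar basis with a sparsity bound of the same form.
- *Lower bound.* No dictionary of polynomial size beats this basis in the worst case by more than a polylogarithmic factor. This holds even if it is redundant, is tailored to $C$, and may err by less than $1/2$ at every node.
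- *Examples.* A logarithmic loss is necessary for Haar bases. Requiring connected local sets, or choosing an arbitrary even partition, can lose a factor $\Omega(N/\log N)$.

Thus a version of the conjecture of [1] holds for the generative model, up to polylogarithmic factors and for a suitable even partition. We make no claim about its original, descriptive form.

**Outline of the paper.** Section 2 gives the background. Section 3 proves a structure theorem for the boundary between two connected sets. Section 4 constructs the basis and proves its near-optimality. Section 5 discusses earlier work and concludes.

## 2. Signal Processing on Graphs

Let $G=(V,E)$ be a finite, simple, connected graph with $N\ge2$ nodes. For $X\subseteq V$, let $\partial X$ be its set of neighbors outside $X$.

A *coloring* makes each node red or blue. Its *pieces* are its monochromatic components. We call a coloring with at most two pieces a *bond*. A family of colorings *shatters* a node set if it realizes every coloring of that set.

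Let $d_C$ be the largest size of a set shattered by the colorings with at most $C$ pieces, and write $d(G)=d_2$. Unless stated otherwise, "shattered" means shattered by bonds. We write $\tilde O(D)$ for $O(D\log^c(2D))$. All implied constants and exponents are absolute.

We use four elementary facts.

**(a)** For $C\le N$ we have $d_C\ge C$, since $V$ can be partitioned into $C$ connected sets.

**(b)** Disjoint connected red and blue sets extend to a bond. Hence $d(G)$ does not increase on passing to a connected minor. Also, the nodes outside two disjoint connected sets and adjacent to both are shattered.

**(c)** The *torso* on a node set $U$ joins two nodes of $U$ when some path between them has no interior node in $U$. Suppose that $|U|\ge3$ and that $L$ is the leaf set of a spanning tree of the torso. Then deleting $L$ from the graph leaves a component adjacent to every node of $L$.

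**(d)** Call a path in a tree *bare* if all its nodes have degree two. A tree with $\ell\ge2$ leaves has fewer than $2\ell$ nodes of other degrees, with total degree $O(\ell)$. Its remaining nodes form fewer than $2\ell$ maximal bare paths.

Besides the theorems of König and Menger [9], we use these known results.

- *Subtree duality.* In a tree, a family of subtrees with no $k+1$ disjoint members can be met by $k$ nodes.
- *Sauer's lemma* [10]. A family of colorings of $n$ points that shatters no $s+1$ points has at most $\binom n{\le s}\le(n+1)^s$ members.
- *Leaf theorem* [7]. A connected graph with at least two nodes, $s$ of which have degree other than two, has a spanning tree with at least $(s-2)/4+2$ leaves.
- *Mader's theorem* [9]. A graph with $n\ge1$ nodes and at least $2kn$ edges has a $k$-connected subgraph.
- *Tardos's theorem* [8]. Consider finitely many sets, each the union of an interval on one line and an interval on a second, disjoint line. If no $k+1$ of them are disjoint, then $2k$ points meet them all.

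## 3. Foundations

**Definition 1.** A *tree pair* consists of disjoint trees $P,Q$ and a nonempty set of edges between them, called *rungs*. A set in one tree *sees* the nodes joined to it by rungs. A *change* of a coloring is a tree edge whose ends have different colors.

Degrees and leaves refer to the trees, and $d$ is the largest size of a shattered set in the tree pair. When a tree is partitioned into subtrees, we call them *blocks*. The blocks themselves form a tree. Every statement below also holds with $P$ and $Q$ exchanged.

### 3.1 Merging Blocks

**Lemma 1.** Suppose that a bond has $k$ changes, and that $t$ disjoint subtrees of $P$ each see both colors. Then a set of at least $t/2-4(k+1)$ nodes of $P$ is shattered. In particular, $t=O(d+k)$.

*Proof.* At most $k$ of the subtrees contain a change, so we may assume that at least $(t-k)/2$ are red. The changes split the trees into $k+2$ monochromatic parts, at most $k+1$ of them red.

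Partition each red part that contains given subtrees into connected sets holding one each, and contract these sets. Contract every other red part. The nodes of the second kind dominate the connected red graph, because each given subtree sees red.

A dominating set of a connected graph extends to a connected one at most three times as large. Each contracted set outside this extension is adjacent to it and to the blue piece. Apply (b). ∎

**Lemma 2.** Let $Q$ be partitioned into $n\ge2$ blocks. Then $O(d+n)$ nodes meet every subtree of $P$ that sees both a leaf block and another block.

*Proof.* Color $P$ red. If $n\ge3$, color each leaf block that has a rung red with probability $1/2$, independently, and color the rest of $Q$ blue. If $n=2$, color one block red and the other blue; we may assume that both have rungs.

The result is a bond with at most $n$ changes, and each subtree in question sees both colors with probability at least $1/2$. Apply Lemma 1 and subtree duality. ∎

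**Lemma 3.** Let $P$ and $Q$ be partitioned into $n'$ and $n$ blocks. Suppose that $s\ge2$ blocks of $Q$ are shattered after all blocks are contracted. Then the blocks of $Q$ can be merged into $n-\Omega(s)$ blocks so that $O(d+n+n')$ nodes meet every subtree of $P$ seeing two blocks that were merged together.

*Proof.* If there are at least $s/10$ leaf blocks, merge each with its neighbor and apply Lemma 2.

Otherwise, color the shattered blocks alternately along each maximal bare path of the block tree, and extend to a bond of the contracted pair. By (d), these paths contain at least $3s/5$ changes, at least half of which are pairwise disjoint. Merge across those changes, and apply Lemma 1 and subtree duality. ∎

### 3.2 Finding Shattered Sets

A *gate* is a pair of bare paths, one in each tree, joined by two disjoint rungs whose ends occur in the same order, and by two disjoint rungs whose ends occur in opposite orders.

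**Lemma 4.** If each tree has at most $\ell\ge1$ leaves and there are $r$ disjoint gates, then at least $r/50-3\ell$ nodes of $Q$ are shattered.

*Proof.* Assume $r>150\ell$. Four tree edges leave each gate, so we can keep at least $r/5$ gates with no tree edge between any two of them.

However the four edges leaving a gate are colored, those of equal color can be joined inside it, disjointly for the two colors. The three splits into two pairs use the two paths or one of the two pairs of rungs. In any other split, give the whole gate to the majority color.

Call the components of the trees minus the kept gates *wires*. For each wire of $P$, draw a path on the gates that it touches. These paths form a spanning tree $\tau_P$ on the gates. An edge of $\tau_P$ is *free* if its wire touches exactly two gates, and we identify it with that wire. At most $2\ell$ edges are not free. Define $\tau_Q$ likewise, and let $F_P,F_Q$ be the sets of free edges.

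Call $X\subseteq F_Q$ *feasible* if, for some $X'\subseteq F_P$, both $\tau_Q-X+X'$ and $\tau_P-X'+X$ are spanning trees. Given such a pair, color the wires of $P$ red except for $X'$, and those of $Q$ blue except for $X$. Joining equal colors in every gate makes both colors connected. So every feasible $X$ is the set of red wires in $F_Q$ under some bond.

Let $B_P,B_Q$ be the oriented incidence matrices of $\tau_P,\tau_Q$ with the same row deleted, and put $\Theta=B_Q^{-1}B_P$. The two exchanges give spanning trees exactly when $\Theta[X,X']$ and $\Theta^{-1}[X',X]$ are nonsingular. For any $Z\subseteq F_Q$, the matrix
$$\Theta[Z,F_P]\,\Theta^{-1}[F_P,Z]$$
differs from the identity by a matrix of rank at most $2\ell$. It therefore has at least $|Z|-2\ell$ nonzero eigenvalues, and hence a nonzero principal minor of at least that order. By the Cauchy–Binet formula, the index set $X\subseteq Z$ of this minor is feasible.

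Put $f=|F_Q|\ge r/5-1-2\ell$, and let $s$ be the largest size of a shattered subset of $Q$. Sauer's lemma gives
$$2^f\le\binom f{\le s}\binom f{\le2\ell}.$$
Since $\binom f{\le f/10}<2^{f/2}$, we obtain $s+2\ell>f/10$, which proves the claim. ∎

**Lemma 5.** Let a tree pair have $\nu$ nodes, and let $\lambda\ge\log_2\nu$ be an integer above a sufficiently large absolute constant. If at least $\nu/100$ nodes of $Q$ have at least $\lambda^{10}$ rungs each, then at least $\nu/\lambda^2$ nodes of $Q$ are shattered.

*Proof.* Put $m=\lambda^{10}$, $k=\lambda^8$ and $p=\lambda^{-2}$. Let $U$ be the given set of nodes, and keep exactly $m$ rungs at each.

Start with $Z_0=V(P)$. In round $i$, choose a maximal family of disjoint $k$-connected subgraphs, called *routers*, in the graph of kept rungs between $Z_i$ and $U$.

Identify the nodes of $P$ in each router, and take a rooted spanning tree of the resulting quotient of $P$. In each router, *protect* the end of the edge to its parent and the end of the edge to a child with the largest subtree. Every path from the root then uses at most $\lambda$ unprotected router nodes as edge ends. Do the same in $Q$. Let $Z_{i+1}$ be the set of protected nodes of $P$.

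Since $|Z_{i+1}|\le2|Z_i|/k$, the set $Z_\lambda$ is empty. Fix a round in which at least $m|U|/\lambda$ kept rungs end in $Z_i\setminus Z_{i+1}$. By Mader's theorem, fewer than $2k\nu$ of them avoid all routers.

Call $u\in U$ *good* if it sees at least $k-2$ unprotected router nodes. Every node of $U$ in a router is good. So the number of good nodes is at least
$$\frac{|U|}{\lambda}-\frac{3k\nu}{m}\ge\frac{\nu}{200\lambda}.$$

Color $P$ red and $Q$ blue. Then flip each unprotected router node independently with probability $p$. We claim that, with probability $1-O(1/\lambda)$, both colors are nonempty and connected in every router. We use the layering argument of [12].

The unprotected part of a router is $(k-4)$-connected. For either color, a coupling lets us assume that it contains $\lambda+1$ independent random subsets of this part, each of density $p'=p/(\lambda+1)$. With high probability, the first subset dominates the router.

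Let $X$ be the union of the subsets exposed so far, and let $K$ be one of several components of $X$. Take $k-4$ internally disjoint paths in the unprotected part, from a node of $K$ to a node of $X\setminus K$. On each path, the last node in $K\cup\partial K$ and its successor join $K$ to another component. This gives $k-4$ disjoint connectors of at most two nodes. The next subset contains one except with probability $(1-p'^2)^{k-4}$.

Thus each subset at least halves the number of components until one remains. The total failure probability is at most $2\nu(\lambda+1)(1-p'^2)^{k-4}=e^{-\Omega(\lambda^2)}$. Any superset of a connected dominating set is connected, so the claim follows.

Let $A$ be the red piece at the root chosen in $P$, and $B$ the blue piece at the root chosen in $Q$. The red nodes of a router lie in $A$ unless one of at most $\lambda$ specified nodes of $P$ is flipped. The same holds for blue, $B$ and $Q$.

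A good node therefore sees $A$ with probability $1-O(1/\lambda)$. It also sees $B$ with that probability: it sees a flipped node of $P$ with overwhelming probability, and the flips in $Q$ are independent of this event.

The expected number of changes is at most $2p\nu$. So some outcome has at most $8p\nu$ changes, while at least half of the good nodes see both $A$ and $B$. Extend $A,B$ to a bond by absorbing whole pieces, which adds no changes. By Lemma 1, the number of shattered nodes of $Q$ is at least
$$\frac{\nu}{800\lambda}-\frac{32\nu}{\lambda^2}-4\ge\frac{\nu}{\lambda^2},$$
where we used $\nu\ge m$. ∎

**Lemma 6.** Let $P$ consist of a subtree, the *body*, and $\ell$ disjoint pendant paths, the *legs*. Let $Q$ be partitioned into $n\le\kappa\ell$ blocks, where $\kappa\ge1$, and suppose that $d,n,\ell\le D$. Then there are at least $\ell/2$ legs and $O(\kappa D\log D)$ nodes meeting every subpath of these legs that sees three blocks.

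*Proof.* On each leg, choose a maximum family of disjoint such subpaths, called *items*. For each item, fix three rungs to distinct blocks, and say that it *uses* those blocks. By subtree duality, it suffices to dispose of all items by abandoning at most $\ell/2$ legs and deleting $O(\kappa D\log D)$ other items.

We work in rounds, merging blocks so that each remaining item still uses three distinct blocks. Put $\eta=1/(4\kappa)$, and consider a round with $b$ blocks.

For each used block, choose a leg carrying an item that uses it. The item on that leg which uses the block and is nearest the body is the block's *supplier*. Delete the suppliers from the family. Form the bipartite graph joining each leg to the blocks used by its remaining items.

Suppose first that this graph has a vertex cover of size at most $\eta b$. Abandon the legs in the cover. The remaining items use only blocks in the cover, so we can merge down to at most $\eta b$ blocks, unless no item remains. All rounds of this kind together abandon at most $2\eta n\le\ell/2$ legs.

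Otherwise, König's theorem gives more than $\eta b$ items on distinct legs, matched to distinct blocks. Each item points to at most three other legs, namely those holding the suppliers of its blocks. We can keep a seventh of these items so that none points to the leg of another.

The *tail* of a kept item consists of the item and the part of its leg beyond it. Let $A$ be $P$ minus these tails. Call the $s\ge\eta b/7$ blocks used by kept items *terminals*. Every terminal is adjacent to $A$ through its supplier.

Contract the blocks and the tails. In the connected graph that they induce, take the torso on the terminals. Every terminal lies in a triangle of this torso.

The torso has a spanning tree with at least $s/8$ leaves. If half of its nodes have degree at least three, this follows from the leaf theorem. Otherwise, it has an independent set of at least $s/6$ nodes, each with exactly two neighbors that are adjacent. Deleting this set preserves connectivity, so its nodes can all be made leaves.

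By (b) and (c), these leaves are shattered after $A$, the tails and the blocks are contracted. Lemma 3 reduces the number of blocks by $\Omega(\eta b)$, at the cost of deleting $O(D)$ items. After $O(\kappa\log D)$ rounds no item remains. ∎

### 3.3 Structure of a Tree Pair

**Theorem 1.** (**Outside a small set, a tree pair is at most three rails wide**) Suppose that $d\le D$, that the trees have at most $D$ leaves, and that they are partitioned into at most $D$ subtrees, called *rails*. There is a set $S$ of $\tilde O(D)$ nodes such that the components of $P-S$ and $Q-S$, called *runs*, satisfy the following.

1. Each run is a bare path within one rail, and it sees at most two rails.
2. Call a run *double* if it sees two rails. No rung joins two double runs.

*Proof.* We maintain *live* subtrees of $P$ and $Q$, partitioned into blocks. Each block is either a single node of live degree at least three, or a path of nodes of live degree at most two.

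Initially everything is live, and we obtain $O(D)$ blocks by splitting the rails. Put into $S$ all leaves and both ends of every tree edge between blocks. We maintain this invariant:

> Within any one block, a live run sees at most one rail.

Fix a sufficiently large integer $\lambda=\Theta(\log D)$. Let $n$ and $\ell$ be the current numbers of live blocks and leaves. We apply the lemmas to the live tree pair, and stop if it has no rung.

*Case 1: $n\le\lambda^4$.* For each tree edge between blocks, apply Lemma 2 to its two sides, and add the resulting nodes to $S$. Each live run now sees at most one block. Stop.

*Case 2: $n>\lambda^4$ and $\ell\ge n/\lambda^3$.* Say that $P$ has at least $\ell/2$ leaves. Its leaf blocks are legs. Add to $S$ the nodes given by Lemma 6, with $\kappa=2\lambda^3$, and by Lemma 2.

Every live run of $Q$ that sees a leg now sees no other block. On at least half of the legs, every run sees at most two blocks. Remove these legs from the live tree.

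*Case 3: $n>\lambda^4$ and $\ell<n/\lambda^3$.* Say that $Q$ has at least $n/2$ blocks. By (d), it contains $r\ge n/5$ disjoint pairs of adjacent bare blocks. A *window* of a pair is a bare path of $P$ that sees both of its blocks. A pair is *rich* if it has $\lambda^{11}$ disjoint windows.

If half of the pairs are not rich, meet the windows of each such pair by at most $\lambda^{11}$ nodes. Add these nodes to $S$, and merge each such pair.

Otherwise, scan the maximal bare paths of $P$ and cut them into segments. End the current segment as soon as it contains two disjoint windows of a pair not yet served, and declare one such pair served. Leftover paths and the other nodes of $P$ form $O(\ell)$ further segments. There are two possibilities.

- At least $r/4$ pairs are served. Split each serving segment between its two windows. Contracting all segments and the blocks of $Q$ gives $r/4$ disjoint gates, so Lemma 4 applies.
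- At least $r/4$ rich pairs are unserved. No segment contains three disjoint windows of such a pair, so no segment meets five. Each block of the pair thus sees at least $\lambda^{11}/4$ segments. After contraction there are at most $2n$ nodes, so Lemma 5 applies.

Either way, $\Omega(n/\lambda^2)$ blocks are shattered. Merge by Lemma 3 and add its nodes to $S$, which preserves the invariant. Splitting again at nodes of degree at least three adds only $O(n/\lambda^3)$ blocks.

Each round of Case 2 or 3 reduces $n$ by $\Omega(n/\lambda^3)$ and adds $\tilde O(D)$ nodes. Hence $|S|=\tilde O(D)$.

Finally, fix a run, and consider the first time that it, or a node it sees, is removed. Count stopping as removing everything. If the run itself is removed in Case 2, it sees at most two rails. In every other event it sees at most one. Of two runs joined by a rung, at least one has an event of the latter kind. ∎

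## 4. Representations of Piecewise-constant Graph Signals

### 4.1 Graph Signal Models

**Definition 2** ([1]). A signal $\mathbf x\in\mathbb R^V$ lies in $\mathrm{PC}(C)$, where $1\le C\le N$, if it is constant on each part of a partition of $V$ into $C$ connected sets.

The *boundary* of a coloring is the set of nodes with a neighbor of the other color. A *pocket* is a connected set with at most two neighbors.

**Theorem 2.** (**A long boundary contains many weakly attached sets**) Let a nonconstant coloring have $C$ pieces and boundary $U$. For every $Y\subseteq U$ and integer $L\ge1$, there are at least $|Y|/(6L+6)-\tilde O(d_C)$ connected sets, called *patches*, with the following properties.

1. Each patch has at most six neighbors and contains at least $L$ nodes of $Y$.
2. A node lies in at most two patches, and in at most one if it belongs to $U$. The part of a patch outside $U$ is a union of pockets.
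3. In any subfamily of the patches, only $O(d_C)$ members have a node of $U$ in a pocket $K$ for which $K\cup\partial K$ meets at most seven members.

*Proof.* **Step 1: a tree pair.** Write $d=d_C$. Add $C-2$ edges between equally colored nodes of $U$ so that the coloring becomes a bond of a graph $G^+$. Every bond of $G^+$ has at most $C$ pieces in $G$, so $d(G^+)\le d$.

Contract each component of $G-U$ into a neighbor, which necessarily has its color. Choose spanning trees $P,Q$ of the two colors, and keep all edges between the colors as rungs. This tree pair is a minor of $G^+$ on the node set $U$, and every node has a rung.

Each tree spans the torso of its color class in $G^+$, taken on the boundary nodes of that color. By (b) and (c), every spanning tree of either torso has at most $d$ leaves. By the leaf theorem, only $O(d)$ nodes have degree other than two in their tree or their torso. Let $S_0$ consist of these nodes, their tree neighbors, and the ends of the added edges. By (a) and (d), $|S_0|=O(d)$.

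A node $v\in U\setminus S_0$ has only its tree neighbors as torso neighbors, and lies in no torso triangle. So a component of $G-U$ adjacent to $v$ has at most one other neighbor, which is a tree neighbor of $v$. Call such components *links*. Each tree edge at $v$ is realized in $G$ by an edge or a link.

**Step 2: rails.** By Lemma 4, there are only $O(d)$ disjoint gates. Lay the maximal bare paths of $P$ along one line and those of $Q$ along another. Tardos's theorem gives $O(d)$ nodes meeting all gates. Add them to $S_0$.

The *coarse rails* are the single nodes of $S_0$ and the components of the trees minus $S_0$. Two coarse rails span no gate. They can therefore be directed so that their rungs do not cross: if $ab$ and $a'b'$ are rungs with $a<a'$, then $b\le b'$.

By Theorem 1, the set $S_1$ of nodes that see at least three coarse rails has size $\tilde O(d)$. Split the rails so that each node of $S_1$ is a rail, and apply Theorem 1 again. We may assume that the resulting set $S$, of size $\tilde O(d)$, contains $S_0\cup S_1$.

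Call the runs and the nodes of $S$ *cells*. We claim that only $\tilde O(d)$ pairs of a run and a cell are joined by rungs. Each run sees at most two nodes of $S_1$. Each cell outside $S_1$ sees at most two coarse rails. Along the ordered rungs between two coarse rails, every new pair of cells contains a new cell. Summing over pairs of coarse rails proves the claim.

**Step 3: sweeps.** Fix a run $\alpha$. Place a pointer at the start of $\alpha$ and at the start of each rail that it sees, directed so that rungs do not cross. While the first pointer is at $a$, advance the others one node at a time through the nodes seen by $a$. Then advance the first pointer. Every rung at $\alpha$ has both ends under pointers at some moment.

The *span* of a cell seen by $\alpha$ is the path from its first to its last seen node. Declare as *stops* the first and last moments of the sweep, and one moment at which a pointer is on each end of each span. Over all runs, there are $\tilde O(d)$ stops.

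For two consecutive stops, form the *region* consisting of the nodes strictly between the corresponding pointer positions that lie in $\alpha$ or in a span. On each seen rail, the nodes strictly between the pointers either lie inside one span or avoid all spans. So a region is a union of at most three tree paths. Discard it if it meets a double run other than $\alpha$. This never happens when $\alpha$ is double.

In a kept region, a node outside $\alpha$ sees only the rail of $\alpha$, and lies strictly between two nodes seen by $\alpha$. Since rungs do not cross, all its rungs end in $\alpha$. Thus every rung at the region occurs between its two stops. The neighbors of the region are therefore among the at most six pointer positions at those stops.

It also follows that the kept regions arising from runs of $P$ are disjoint. The same holds for $Q$.

Every node $v\notin S$ that is not under a pointer at a stop lies in a kept region. If $v$ sees a double run, use the sweep of that run. Otherwise, use the sweep of its own run. Were that region discarded, the run would see only one rail, and the pointer on that rail would stay in a double run between the two stops. Then $v$ would see a double run, a contradiction.

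**Step 4: patches.** One of the two disjoint families of regions covers at least $|Y|/2-\tilde O(d)$ nodes of $Y$. Subdivide its regions by adding a stop whenever $3L$ nodes of $Y$ have accumulated. Each new stop loses at most three nodes.

This gives at least $|Y|/(6L+6)-\tilde O(d)$ regions with $3L$ nodes of $Y$ each. In each, take a component containing at least $L$ of them, and add its adjacent links. These sets are the patches. Properties 1 and 2 follow from Steps 1 and 3.

**Step 5: pockets.** Let $v\in U$ lie in a patch and in a pocket $K$. There are three paths from $v$ to $S_0$ that share only $v$. Two follow its tree, and the third takes a rung and follows the other tree. Realize them in $G$ through links. One avoids $\partial K$, so it lies in $K$.

The trees are covered by $O(d)$ paths with ends in $S_0$ and no interior node in $S_0$. Consider each in both directions. We have shown that $K$ contains an initial segment of one of them, and that this segment contains $v$ or a neighbor of $v$.

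For each directed path, take the longest initial segment lying in a pocket as in property 3. At most seven members of the subfamily meet this segment or are adjacent to it. Summing over the directed paths proves property 3. ∎

We next compare different colorings. Two nodes lie in the same *class* of a family of colorings if every member gives them equal colors.

**Theorem 3.** (**The number of classes grows linearly**) There is $\Phi=\log^{O(1)}(2N)$ such that any $j\ge1$ colorings, with $C_1,\dots,C_j$ pieces, have at most $\Phi\sum_i d_{C_i}$ classes.

*Proof.* We may assume that the colorings are nonconstant. Put $\Sigma=\sum_i d_{C_i}$, and let $m$ be the number of classes. In each class, mark one node that has a neighbor in another class. Assign it to the first coloring whose boundary contains it.

For a set $R$ with $|\partial R|\le18$, the *type* of a coloring records the colors on $\partial R$, and which of these nodes are joined by monochromatic paths within $R\cup\partial R$. The number of types is at most an absolute constant $\tau$.

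Apply Theorem 2 to each coloring and its assigned nodes, with $L=2^\tau+13$. This gives at least $m/(6L+6)-\sum_i\tilde O(d_{C_i})$ patches. It suffices to show that, for each $\Lambda\ge1$, only $O(\Sigma)$ of them have size in $[\Lambda,2\Lambda)$. From now on, consider only these patches.

Let $K$ be a pocket with fewer than $2\Lambda$ nodes. A patch meeting $K\cup\partial K$ either meets $\partial K$ or lies inside $K$. For one coloring, property 2 allows at most four patches of the first kind and three of the second. By property 3, we can discard $O(\Sigma)$ patches so that no remaining patch has a boundary node of its own coloring in such a pocket.

List the remaining patches as $R_1,\dots,R_q$, in the order of their colorings. The assigned nodes of a patch lie in no earlier patch. Within one coloring, this is property 2. For an earlier coloring, they are not on its boundary, and we have just excluded the pockets of its patches.

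Put $X_k=\bigcup_{i<k}R_i$. A node belongs to $R_k\cap\partial X_k$ for at most one $k$, and then it is a neighbor of an earlier patch. Hence
$$\sum_k|R_k\cap\partial X_k|\le6q.$$
For at least $q/2$ indices, the summand is at most $12$. The corresponding sets
$$R_k'=R_k\setminus(X_k\cup\partial X_k)$$
are pairwise disjoint and nonadjacent. Each has at most $18$ neighbors and more than $2^\tau$ marked nodes.

The marked nodes lie in distinct classes, so the colorings have more than $\tau$ different restrictions to each $R_k'$. Therefore either some coloring has a piece inside $R_k'$, or two colorings without such a piece have the same type and different restrictions. Charge $R_k'$ to one such coloring.

Coloring $i$ receives at most $C_i\le d_{C_i}$ charges of the first kind. For each charge of the second kind, we may replace its restriction by the other one. This preserves the number of pieces. The replacements can be made independently, because the sets are nonadjacent.

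Choosing one differing node in each of these sets gives a set shattered by colorings with $C_i$ pieces. So there are at most $d_{C_i}$ charges of the second kind. Thus $q\le4\Sigma$. ∎

### 4.2 Graph Dictionary

#### 4.2.1 Design

We turn Theorem 3 into an ordering by the reweighting method of Chazelle and Welzl [5].

**Theorem 4.** (**One ordering serves every number of pieces**) The nodes of $G$ can be ordered so that, for every $C$, each signal in $\mathrm{PC}(C)$ changes value $O(d_C\Phi\log^3(2N))$ times along the ordering.

*Proof.* For $1\le i\le I=\lceil\log_2N\rceil$, let $\mathcal F_i$ contain the colorings whose number of pieces $C$ satisfies $d_C\le2^i$. By Sauer's lemma, $|\mathcal F_i|\le(N+1)^{2^i}$.

We build a tree on $V$ whose edges need not belong to $G$. Initially all nodes are active, and every coloring has weight one.

When $r\ge2$ nodes are active, draw
$$j_i=\left\lfloor\frac{r}{2\Phi I2^i}\right\rfloor$$
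independent colorings from each $\mathcal F_i$, with probabilities proportional to their weights. By Theorem 3, they have fewer than $r$ classes. So some active pair is separated by none of them.

If $j_i\ge1$, a pair separated by more than a fraction $4\ln N/j_i$ of the weight of $\mathcal F_i$ escapes all draws with probability at most $N^{-4}$. By a union bound, some active pair is separated, for every $i$, by only a fraction
$$O\!\left(2^i\Phi\log^2(2N)/r\right)$$
of the weight of $\mathcal F_i$. This bound is trivial when $j_i=0$. Join the pair, deactivate one of its nodes, and double the weight of every coloring that separates it.

At the end, the total weight of $\mathcal F_i$ is at most
$$(N+1)^{2^i}\exp\!\big(O(2^i\Phi\log^3(2N))\big).$$
So each member of $\mathcal F_i$ cuts $O(2^i\Phi\log^3(2N))$ edges of the tree. A depth-first ordering of the tree at most doubles this number, as in [4].

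Finally, color the $C$ parts of a signal independently at random. The resulting coloring has at most $C$ pieces, and it retains each change of value with probability $1/2$. The bound for signals follows. ∎

Split this ordering into two intervals whose sizes differ by at most one, and recurse. As in [1], each split into $S_1,S_2$ contributes the vector
$$\sqrt{\frac{|S_1||S_2|}{|S_1|+|S_2|}}\left(\frac{\mathbf 1_{S_1}}{|S_1|}-\frac{\mathbf 1_{S_2}}{|S_2|}\right).$$
Together with $\mathbf 1/\sqrt N$, these vectors form an orthonormal basis $\mathrm W$.

#### 4.2.2 Properties

**Theorem 5.** (**The basis promotes sparsity**) For every $C$ and every $\mathbf x\in\mathrm{PC}(C)$,
$$\|\mathrm W^T\mathbf x\|_0\le d_C\log^{O(1)}(2N).$$

*Proof.* A wavelet coefficient vanishes when $\mathbf x$ is constant on the interval being split. Each change of value lies inside at most $\lceil\log_2N\rceil$ such intervals. Apply Theorem 4, and count the constant vector separately. ∎

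### 4.3 Graph Signal Processing Tasks

#### 4.3.1 Approximation

**Theorem 6.** (**No small dictionary does much better**) Let a dictionary have $M$ atoms. Suppose that every $\{0,1\}$-valued signal in $\mathrm{PC}(C)$ is approximated by a combination of at most $k$ atoms, with error less than $1/2$ at every node. Then
$$k\ge\frac{d_C}{\log_2(M(N+1))}.$$
Consequently,
$$\max_{\mathbf x\in\mathrm{PC}(C)}\|\mathrm W^T\mathbf x\|_0\le k\,\log_2(2M)\,\log^{O(1)}(2N).$$

*Proof.* There are at most $M^k$ lists of $k$ atoms. For a fixed list, the conditions that a node has value $1/2$ define at most $N$ hyperplanes in the coefficient space $\mathbb R^k$. They leave at most $(N+1)^k$ open cells, and each cell determines the rounded signal. Thus $2^{d_C}\le(M(N+1))^k$. Combine this with Theorem 5. ∎

#### 4.3.2 Case Study: Four Graphs

**Path.** The $N$ prefix indicators represent each signal in $\mathrm{PC}(2)$ with two atoms. In any basis built by recursive bipartition, some node lies at depth at least $\log_2N$, so its indicator has at least that many nonzero coefficients. This indicator is a difference of two signals in $\mathrm{PC}(2)$. Hence the comparison in Theorem 6 must lose a factor $\Omega(\log N)$.

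**Star.** Every ordering gives $O(\log N)$ coefficients on $\mathrm{PC}(2)$. If local sets must be connected, each split removes one leaf. The indicator of the last leaf then has $N$ nonzero coefficients.

**Ladder.** Take the $2\times(N/2)$ grid, with $N\ge4$ a power of two. Halving the columns recursively, and splitting single columns last, gives even partitions into connected sets. Yet the indicator of one row has more than $N/2$ nonzero coefficients. Along the outer cycle, planarity allows a two-piece signal only two changes. That ordering gives at most $1+2\log_2N$ coefficients.

**Square grid.** Color the top row red and the bottom row blue. Between them, color the columns numbered $1$ modulo $4$ red, and those numbered $3$ modulo $4$ blue. Then $N/2-O(\sqrt N)$ uncolored nodes are adjacent to both colors. By (b) and Theorem 6, every dictionary of polynomial size needs $\Omega(N/\log N)$ atoms for some two-piece signal.

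## 5. Conclusions

Earlier work bears on these results in three ways.

- *Wavelets on graphs.* The local-set and spanning tree bases of [1–3], and the depth-first ordering of [4], are analyzed through cut edges. We use the same Haar vectors, but choose the partition so that sparsity is controlled by $d_C$.
- *Low crossing numbers.* For general set systems, the orderings of [5] can need a power of $N$ changes even when the VC dimension is bounded. Theorem 3 is what makes the bound nearly linear in the dimension here. For single connected sets, the VC dimension was related to leaves of spanning trees in [14].
- *Graph structure.* The closest structural result is Ding's description of graphs without a large $K_{2,t}$ minor by fans and strips [6]. Step 1 of Theorem 2 follows his torso argument. His Ramsey-type bounds do not give the nearly linear dependence needed here. Lemma 4 adapts Greene's multiple exchange theorem [11] to the case where some elements may not move. Lemma 5 combines the sampling argument of [12] with heavy paths [15]. Replacement by boundary type, used in Theorem 3, is familiar from kernelization [13].

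We have shown that on every connected graph, one Haar basis represents signals with few connected pieces almost as sparsely, in the worst case, as any dictionary of polynomial size. The constants and the power of the logarithm are large, and the construction may take exponential time. Finding the best power, and finding the ordering in polynomial time, remain open.
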